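# Lossless Convexification of Graph Neural Network Control for Large Linear Swarms under Worst-Case Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are widely used to control robotic swarms, and convex substitutes for them have been proposed to cope with changing topologies. We show that, for worst-case control of large swarms of identical linear robots, a convex substitute loses nothing. We assume that dynamics, measurements and costs are polynomials in a weighted Laplacian that switches arbitrarily within a spectral range, and that the noise and the penalties have full rank. Consider all permutation-equivariant controllers whose memory is held by the robots, including GNNs of any depth. The best $\ell_2$ gain they can guarantee at every swarm size equals the value of a semidefinite program whose size does not depend on the swarm. Linear recurrent graph filters approach this value. The matrix inequalities are classical sufficient conditions, and our contribution is the converse. We also prove versions for graphs that switch only every $k$ steps, for robots with identifiers when the graph may be disconnected, and for centralized controllers under state feedback.

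## 1 Introduction

A robot in a swarm acts on what it senses and on what its current neighbors tell it. Optimal controllers under such information constraints can be nonlinear, even for linear dynamics and quadratic costs [Witsenhausen, 1968]. This has motivated the use of GNNs [Tolstaya et al., 2020; Gama and Sojoudi, 2021]. Training them is non-convex, however, and the graph met in operation differs from the one seen in training. [Cohen and Agmon, 2021] respond by convexifying the GNN and retraining it online. A basic question remains: when the topology keeps changing, how much control performance must a convex design give up?

This paper answers the question for linear robots under a worst-case quadratic criterion and a full-rank assumption. **If the guarantee must hold at every swarm size, nothing is given up.** Linear graph filters obtained by convex programming match every permutation-equivariant controller with robot-held memory, however deep, discontinuous or adaptive (Theorem 1). When the coupling is affine in the Laplacian and sensing and actuation are local, the filter needs one exchange per step (Corollary 1).

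Our convex program asks for a common quadratic Lyapunov function. For a single switched system, that requirement is conservative. We show that a large swarm removes the conservatism. From a certificate of infeasibility, we build a swarm, a graph sequence and a disturbance that defeat all such controllers at once. Rewiring the robots simulates rotations of a Gaussian space, and symmetries of the graphs hide part of the disturbance from the controller.

The conclusion persists when switching occurs only at multiples of a fixed period (Theorem 2). It extends to robots with identifiers if disconnected graphs are allowed, and to fully centralized controllers if the state is measured exactly (Theorem 3). An example shows that these last two conditions cannot simply be dropped.

## 2 Related Work

[Cohen and Agmon, 2021] adapt the relaxation of [Zhang et al., 2017] to GNNs, and [Gao et al., 2020] retrain a linear component alongside a fixed GNN. Both convexify the fitting of a model. We instead compare closed-loop performance across whole classes of controllers.

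[Bamieh et al., 2002; D'Andrea and Dullerud, 2003; Massioni and Verhaegen, 2009; Yang et al., 2022] exploit symmetry or decomposition to design controllers on a fixed interconnection. [Hoffmann et al., 2015] treat switching topologies by gain scheduling, and theirs is the closest setting to ours. Their conditions are sufficient. Our program, and the construction of a controller from it, are also standard gain scheduling [Becker and Packard, 1994; Gahinet and Apkarian, 1994; Apkarian et al., 1995]. We claim no novelty for that direction.

[Megretski, 1993; Shamma, 1994; Ball et al., 2006] show that scaled tests exactly analyze a *given linear* loop under operator-valued uncertainty. [Packard, 1994] characterizes the existence of linear fractional controllers passing such tests. We borrow the idea of converting a dual certificate into isometries. However, those operators are not graphs, and those results do not exclude nonlinear controllers. For a single uncertain system, nonlinear feedback can be strictly better [Blanchini and Megretski, 1999], and quadratic Lyapunov functions can miss stability [Ando and Shih, 1998]. [Gattami et al., 2012] prove linear optimality for minimax teams with a fixed information structure. Here an adversary selects that structure.

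Two further ideas come from elsewhere. Realizing orthogonal maps by measure-preserving maps of a Gaussian space is classical in ergodic theory, and finite approximation of representations is studied by [Lubotzky and Shalom, 2004]. Symmetry arguments against anonymous networks go back to [Angluin, 1980].

**Notations.** Let $[n]=\{1,\dots,n\}$ and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. A *signal* over a Euclidean space $\mathcal H$ is an element of $\mathcal H\otimes\mathbb R^d$, that is, a list of $d$ features in $\mathcal H$. Operators on $\mathcal H$ act on each feature. A signal lies in a subspace if all its features do, and its Gram matrix is the $d\times d$ matrix of their inner products. On $\mathbb R^n$ we use the inner product $\frac1n\sum_i f_ig_i$.

## 3 GNN Controllers - Background

Fix $0\le a<b$. The Laplacian $L$ of an undirected graph with nonnegative weights is *admissible* if its eigenvalues on $\mathbf 1^\perp$ lie in $[a,b]$. If $a>0$, the graph is connected. If $a=0$, it may fall apart.

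A matrix polynomial $Z(\lambda)=\sum_j\lambda^jZ_j$ defines the *graph filter*
$$Z(L)=\sum_jL^j\otimes Z_j .$$
A filter of degree $d$ is computed with $d$ exchanges between neighbors. On the $\lambda$-eigenspace of $L$, it acts as $Z(\lambda)$.

A GNN alternates graph filters with pointwise nonlinearities. We compete against a much larger class. An *equivariant controller* maps measurements $y_t$ to actions $u_t$ by
$$(h_{t+1},u_t)=\Psi_t(L_t,h_t,y_t).\tag{1}$$
Here $h_t$ assigns to each robot a memory from an arbitrary set, and $h_0$ is the same at all robots. The map $\Psi_t$ commutes with relabeling the robots and is otherwise arbitrary. It may depend on $n$, use the entire current graph, and be discontinuous. The class contains recurrent and time-delayed GNNs of every depth and width, including the convexified and half-convex models of [Cohen and Agmon, 2021].

### 3.1 Worst-Case Gain Minimization

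Each robot has a state in $\mathbb R^m$. Starting from $x_0=0$, the swarm obeys
$$\binom{x_{t+1}}{z_t}=M(L_t)\binom{x_t}{w_t}+U(L_t)u_t,\qquad y_t=V(L_t)\binom{x_t}{w_t},\tag{2}$$
where $w_t$ is a disturbance, $z_t$ is the penalized output, and
$$M=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad U=\binom{B_u}{D_u},\qquad V=\begin{pmatrix}C_y&D_y\end{pmatrix}$$
are matrix polynomials.

**Assumption 1.** For every $\lambda\in[a,b]$, the matrix $(C\ \ D_u)$ has full column rank and $\binom{B}{D_y}$ has full row rank.

Thus all states and actions are penalized, and all states and measurements are disturbed. The corresponding weights may be arbitrarily small.

A controller has *gain at most* $\gamma$ if
$$\sum_{t=0}^{T}\|\Pi z_t\|^2\le\gamma^2\sum_{t=0}^{T}\|w_t\|^2\tag{3}$$
for every horizon, every admissible sequence $(L_t)$ and every disturbance. As in flocking, $\Pi$ measures deviation from the swarm average. We seek
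$$\gamma_{\rm eq}=\sup_n\ \inf\{\gamma:\text{some equivariant controller on $n$ robots has gain at most }\gamma\}.\tag{4}$$

## 4 Lossless Convexification

Section 4.1 bounds $\gamma_{\rm eq}$ from above by a convex program. Section 4.2 turns infeasibility of that program into a hard instance. Section 4.4 combines the two.

### 4.1 Linear Controllers

Consider symmetric $m\times m$ matrices $P,Q$ such that, for all $\lambda\in[a,b]$,
$$M^\top\operatorname{diag}(P,\gamma^{-1}I)\,M\prec\operatorname{diag}(P,\gamma I)\quad\text{on }\ker V(\lambda),\tag{5a}$$
$$M\operatorname{diag}(Q,\gamma^{-1}I)\,M^\top\prec\operatorname{diag}(Q,\gamma I)\quad\text{on }\ker U(\lambda)^\top,\tag{5b}$$
$$\begin{pmatrix}P&I\\I&Q\end{pmatrix}\succ0,\tag{5c}$$
where $M=M(\lambda)$. These constraints are convex in $(P,Q,\gamma)$ for $\gamma>0$, and they become weaker as $\gamma$ grows. Let $\gamma_{\rm cx}\in[0,\infty]$ be the infimum of feasible $\gamma$.

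**Lemma 1.** *If (5) is feasible, there is a matrix polynomial $K$ such that the controller*
$$\binom{h_{t+1}}{u_t}=K(L_t)\binom{h_t}{y_t},\qquad h_0=0,\tag{6}$$
*with $m$ memory variables per robot, has gain at most $\gamma$ for every $n$.*

*Proof.* By (5c), $Y=P-Q^{-1}\succ0$. The matrix
$$\mathcal X=\begin{pmatrix}P&Y\\Y&Y\end{pmatrix}$$
is positive definite, and the upper left block of $\mathcal X^{-1}$ is $Q$.

Fix $\lambda$. The closed-loop map $(x,h,w)\mapsto(x^+,h^+,z)$ equals $\tilde M+\tilde UK\tilde V$. Here $\tilde M$ pads $M$ with zeros, and
$$\tilde U(h^+,u)=(B_uu,\,h^+,\,D_uu),\qquad \tilde V(x,h,w)=(h,\,C_yx+D_yw).$$
Weight the inputs by $\operatorname{diag}(\mathcal X,\gamma I)$ and the outputs by $\operatorname{diag}(\mathcal X,\gamma^{-1}I)$.

By the theorem of [Parrott, 1978], some $K$ gives $\|\tilde M+\tilde UK\tilde V\|<1$ if and only if $\tilde M$ has norm below one on $\ker\tilde V$ and $\tilde M^*$ has norm below one on $\ker\tilde U^*$. With our weights, these conditions are (5a) and (5b).

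For each $\lambda$, the suitable matrices $K$ form a convex set, and each remains suitable for nearby $\lambda$. A partition of unity gives a continuous choice $K(\lambda)$, and uniform approximation gives a polynomial one.

Now diagonalize $L_t$ on $\mathbf 1^\perp$ and add the resulting inequalities. With $S_t=\|\Pi(x_t,h_t)\|^2_{I\otimes\mathcal X}$, this yields
$$S_{t+1}+\gamma^{-1}\|\Pi z_t\|^2\le S_t+\gamma\|w_t\|^2 .$$
Summing over $t$ proves (3). ∎

### 4.2 Nonlinear Controllers

Throughout this subsection, Assumption 1 holds and $0<\gamma<\gamma_{\rm cx}$.

**A certificate of infeasibility.**

**Lemma 2.** *There are a diagonal $r\times r$ matrix $\Lambda$ with diagonal entries in $[a,b]$, isometries $J,J':\mathbb R^r\to\mathbb R^r\oplus\mathbb R^r$, and signals over $\mathbb R^r$ satisfying*
$$(\bar x^+,\bar z)=M(\Lambda)(\bar x,\bar w),\qquad V(\Lambda)(\bar x,\bar w)=0,\qquad J\bar x^+=\bar x\oplus\alpha,\tag{7}$$
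$$(\bar p^-,\bar s)=M^\top(\Lambda)(\bar p,\bar\zeta),\qquad U^\top(\Lambda)(\bar p,\bar\zeta)=0,\qquad J'\bar p^-=\bar p\oplus\beta,\tag{8}$$
$$c:=\gamma^{-1}\big(\|\bar z\|^2+\|\bar s\|^2\big)-\gamma\big(\|\bar w\|^2+\|\bar\zeta\|^2\big)+2\langle\alpha,\beta\rangle>0.\tag{9}$$

*Proof.* Choose $\gamma<\gamma_1<\gamma_{\rm cx}$. At level $\gamma_1$, program (5) requires all of the following affine functions of $(P,Q)$ to be negative:

- $x^{+\top}Px^+-x^\top Px+\gamma_1^{-1}|z|^2-\gamma_1|w|^2$, for unit $(x,w)\in\ker V(\lambda)$ and $(x^+,z)=M(\lambda)(x,w)$;
- $p^{-\top}Qp^--p^\top Qp+\gamma_1^{-1}|s|^2-\gamma_1|\zeta|^2$, for unit $(p,\zeta)\in\ker U(\lambda)^\top$ and $(p^-,s)=M(\lambda)^\top(p,\zeta)$;
- $-\alpha^\top P\alpha-\beta^\top Q\beta+2\alpha^\top\beta$, for unit $(\alpha,\beta)\in\mathbb R^{2m}$.

They form a compact family in a finite-dimensional space. We claim that its convex hull contains a nonnegative constant function.

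Otherwise, strict separation gives $(P,Q)$ and $\tau\ge0$ such that every member $f$ satisfies $f_{\rm lin}(P,Q)+\tau f(0,0)<0$, where $f_{\rm lin}$ is the linear part. By compactness we may increase $\tau$ slightly, so assume $\tau>0$. Then $(P,Q)/\tau$ is feasible, a contradiction.

Take a finite convex combination that equals a nonnegative constant, and absorb the square roots of its weights into the vectors. Give each term its own coordinate of $\mathbb R^r$, with its $\lambda$ on the diagonal of $\Lambda$. Terms of the third kind may use $\lambda=a$. Fill unused entries of the signals with zeros. This gives the first two equations of (7) and of (8).

The coefficients of $P$ and $Q$ in the combination vanish. Hence $\bar x^+$ has the same Gram matrix as $\bar x\oplus\alpha$, and $\bar p^-$ has the same Gram matrix as $\bar p\oplus\beta$. Lists of vectors with equal Gram matrices are related by an isometry of their spans. These isometries extend to $J$ and $J'$.

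The constant term shows that (9) is nonnegative at level $\gamma_1$. It increases strictly on passing to $\gamma$, unless $\bar z,\bar w,\bar s,\bar\zeta$ all vanish. In that case, injectivity of $C$ and $B^\top$ gives $\bar x=\bar p=0$, and then $\alpha=\beta=0$. This is impossible for a convex combination of terms with unit vectors. ∎

**An idealized swarm.** We first run (2) with symmetric operators $\mathsf L_t$ in place of Laplacians. They act on
$$\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_{T+1},\qquad \mathcal H_l=\mathbb R^r.$$
Write $\mathcal H_{\le t}$ for the first $t$ summands, with $\mathcal H_{\le0}=\{0\}$. This subspace represents what has been revealed by time $t$.

**Lemma 3.** *For some $T$, there are disturbances $w_t$ and symmetric operators $\mathsf L_t$ with spectrum in $[a,b]$, for $0\le t\le T+1$, with the following properties. Each $\mathsf L_t$ leaves $\mathcal H_{\le t}$ invariant. Every control sequence with $u_t\in\mathcal H_{\le t}$ produces $y_t\in\mathcal H_{\le t}$ and*
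$$\sum_{t=0}^{T+1}\big(\gamma^{-1}\|z_t\|^2-\gamma\|w_t\|^2\big)>0.\tag{10}$$

*Proof.* Let $\iota_l:\mathbb R^r\to\mathcal H$ be the inclusion of $\mathcal H_l$. For $t\in[T]$, define maps from $\mathbb R^r$ to $\mathcal H$ by
$$E_T=\iota_{T+1},\quad E_t=(E_{t+1}\ \ \iota_{t+1})J\ \ (t<T),\qquad F_1=\iota_1,\quad F_t=(F_{t-1}\ \ \iota_t)J'\ \ (t>1).$$
By induction, $E_t$ is an isometry into $\mathcal H_{\le t}^\perp$ and $F_t$ is an isometry into $\mathcal H_{\le t}$. By (7) and (8),
$$E_t\bar x^+=E_{t+1}\bar x+\iota_{t+1}\alpha\ \ (t<T),\qquad F_t\bar p^-=F_{t-1}\bar p+\iota_t\beta\ \ (t>1).\tag{11}$$

For $t\in[T]$, define $\mathsf L_t$ by $\mathsf L_tE_t=E_t\Lambda$ and $\mathsf L_tF_t=F_t\Lambda$, and let it equal $aI$ on the orthogonal complement of these two ranges. It leaves $\mathcal H_{\le t}$ invariant. Set
$$w_t=E_t\bar w+\gamma^{-1}F_t\bar s .$$
At the endpoints, take $\mathsf L_0=\mathsf L_{T+1}=aI$ and $w_{T+1}=0$. Let $w_0$ be the least-norm solution of $B(\mathsf L_0)w_0=E_1\bar x$ and $D_y(\mathsf L_0)w_0=0$. By Assumption 1, it exists and its norm is bounded independently of $T$.

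Let $u_t\in\mathcal H_{\le t}$ for all $t$. Then $u_0=0$, $y_0=0$ and $x_1=E_1\bar x$. We claim that
$$x_t=E_t\bar x+\xi_t,\qquad \xi_t\in\mathcal H_{\le t},\qquad t\in[T].$$
This holds with $\xi_1=0$. If it holds at time $t$, then (7) gives
$$(x_{t+1},z_t)=E_t(\bar x^+,\bar z)+(\xi_t',z_t'),$$
where
$$(\xi_t',z_t')=M(\mathsf L_t)(\xi_t,\gamma^{-1}F_t\bar s)+U(\mathsf L_t)u_t\in\mathcal H_{\le t}.\tag{12}$$
For $t<T$, (11) gives $\xi_{t+1}=\iota_{t+1}\alpha+\xi'_t$, proving the claim. Equation (7) also gives $y_t=V(\mathsf L_t)(\xi_t,\gamma^{-1}F_t\bar s)\in\mathcal H_{\le t}$.

Put $q_t=\langle F_t\bar p,\xi_t'\rangle=\langle F_t\bar p,x_{t+1}\rangle$ and $q_0=0$. Take the inner product of (12) with $F_t(\bar p,\bar\zeta)$. By (8), the control term vanishes, leaving
$$q_t+\langle F_t\bar\zeta,z'_t\rangle=\langle F_t\bar p^-,\xi_t\rangle+\gamma^{-1}\|\bar s\|^2 .$$
The first term on the right is zero for $t=1$. For $t>1$, it equals $q_{t-1}+\langle\alpha,\beta\rangle$ by (11). Moreover,
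$$\gamma^{-1}\|z_t\|^2\ge\gamma^{-1}\|\bar z\|^2+2\langle F_t\bar\zeta,z_t'\rangle-\gamma\|\bar\zeta\|^2,\qquad \gamma\|w_t\|^2=\gamma\|\bar w\|^2+\gamma^{-1}\|\bar s\|^2 .$$
Summing gives
$$\sum_{t=1}^T\big(\gamma^{-1}\|z_t\|^2-\gamma\|w_t\|^2\big)\ge Tc-2\langle\alpha,\beta\rangle-2q_T .$$

Since $w_{T+1}=0$, Assumption 1 gives $\|z_{T+1}\|^2\ge\kappa\|x_{T+1}\|^2$ for some $\kappa>0$ independent of $T$. Therefore
$$\gamma^{-1}\|z_{T+1}\|^2-2q_T\ge-\gamma\|\bar p\|^2/\kappa .$$
The sum in (10) is thus at least $Tc-O(1)$, uniformly over the controls. It is positive for large $T$. ∎

**Realization by graphs.** Fix this $T$, and let $N\to\infty$ through multiples of $2^r$. The robots are the points
$$\omega=(\omega_1,\dots,\omega_{T+1})\in\Omega=[N]^{T+1}.$$
Write $\omega_{\le t}$ for the first $t$ coordinates.

Choose $\phi_N:[N]\to\mathbb R^r$ with empirical mean zero and covariance $I$, whose empirical law converges to the standard Gaussian in the quadratic Wasserstein distance $W_2$. A centered and whitened Gaussian sample does this almost surely. For $e=(e^{(1)},\dots,e^{(T+1)})\in\mathcal H$, set
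$$(\Phi e)(\omega)=\sum_l\langle e^{(l)},\phi_N(\omega_l)\rangle .$$
Independence of the coordinates of $\omega$ gives three facts:

- $\Phi$ is an isometry from $\mathcal H$ into $\mathbf 1^\perp$.
- $\Phi$ maps $\mathcal H_{\le t}$ to functions of $\omega_{\le t}$.
- $\Phi^*$ maps functions of $\omega_{\le t}$ into $\mathcal H_{\le t}$.

**Lemma 4.** *Let $\mathsf L$ be symmetric on $\mathcal H$, with spectrum in $[a,b]$. There are admissible Laplacians $L$ on $\Omega$ such that $\|L\Phi-\Phi\mathsf L\|\to0$. Moreover, whenever $\mathsf L$ leaves $\mathcal H_{\le t}$ invariant, the automorphisms of $L$ that preserve $\omega_{\le t}$ act transitively on each set of robots sharing $\omega_{\le t}$.*

*Proof.* Cut $[T+1]$ after every $t$ for which $\mathcal H_{\le t}$ is invariant. For each resulting segment $\mathcal I$, the space $\bigoplus_{l\in \mathcal I}\mathcal H_l$ is invariant. Choose an orthonormal eigenbasis $e_1,\dots,e_d$ of it, where $d=r|\mathcal I|$. The map $(\Phi e_1,\dots,\Phi e_d)$ on $[N]^{\mathcal I}$ defines a point cloud whose empirical law converges in $W_2$ to the standard Gaussian on $\mathbb R^d$.

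Form a second cloud of the same size. Take $N^{|\mathcal I|}/2^d$ independent Gaussian points together with all their coordinatewise sign changes. Almost surely, its law has the same limit. By Birkhoff's theorem, an optimal coupling of two uniform clouds of equal size can be taken to be a bijection. The clouds can therefore be matched with mean squared distance tending to zero.

Transport the sign changes through this bijection. We obtain a free action of $\mathbb Z_2^d$ on $[N]^{\mathcal I}$, whose generators $\sigma_j$ satisfy
$$\|\sigma_j\Phi e_j+\Phi e_j\|\to0,\qquad \|\sigma_j\Phi e_l-\Phi e_l\|\to0\quad(l\ne j).\tag{13}$$
Let these permutations act on $\Omega$ through the coordinates in $\mathcal I$. Doing so for all segments gives commuting involutions $\sigma_j$, indexed by an eigenbasis of $\mathcal H$. They satisfy (13) and generate a free action of $G=\mathbb Z_2^{r(T+1)}$.

Let $\mu_j$ be the eigenvalue of $e_j$, and put $\theta_j=(b-\mu_j)/(b-a)\in[0,1]$. Define
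$$W=\prod_j\Big(\frac{1+\theta_j}{2}I+\frac{1-\theta_j}{2}\sigma_j\Big),\qquad L=a\Pi+(b-a)(I-W).\tag{14}$$
The matrix $W$ is symmetric and stochastic, with spectrum in $[0,1]$. Hence $L$ is an admissible Laplacian. By (13), $W\Phi e_j-\theta_j\Phi e_j\to0$, so $L\Phi e_j-\mu_j\Phi e_j\to0$.

Finally, let $t$ be a cut. The coordinates after $t$ carry a free action of a group $G'$, so they can be identified with $G'\times[N']$ for some $N'$. Translations of $G'$ and permutations of $[N']$ together act transitively on this set. They preserve $\omega_{\le t}$ and commute with every $\sigma_j$, hence with $L$. ∎

Let $L_t$ be the Laplacian that Lemma 4 assigns to $\mathsf L_t$.

**Lemma 5.** *For all large $N$, there are disturbances $\tilde w_0,\dots,\tilde w_{T+1}$ on $\Omega$ such that:*

1. *with zero control, $y_t$ depends only on $\omega_{\le t}$;*
2. *every control sequence in which $u_t$ depends only on $\omega_{\le t}$ violates (3) at horizon $T+1$.*

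*Proof.* For every fixed matrix polynomial $Z$, Lemma 4 and a telescoping sum give
$$\|Z(L_t)\Phi-\Phi Z(\mathsf L_t)\|\to0,\qquad \|\Phi^*Z(L_t)-Z(\mathsf L_t)\Phi^*\|\to0.\tag{15}$$
The second operator annihilates constant signals.

Let $(x_t^0,y_t^0)$ be the idealized trajectory with zero control. Set $\tilde w_t=\Phi w_t+\delta_t$, where $\delta_t\in\mathbf 1^\perp$ is the least-norm correction for which
$$\begin{pmatrix}A&B\\C_y&D_y\end{pmatrix}(L_t)\binom{\Phi x^0_t}{\tilde w_t}=\binom{\Phi x^0_{t+1}}{\Phi y^0_t}.$$
Without the correction, the error lies in $\mathbf 1^\perp$ and tends to zero by (15). By Assumption 1, $\binom B{D_y}(L_t)$ has a uniformly bounded right inverse on $\mathbf 1^\perp$. So $\delta_t$ exists and tends to zero. The uncontrolled measurement is now *exactly* $\Phi y_t^0$, which proves the first claim.

Suppose the second claim fails for infinitely many $N$. Along these $N$, inequality (3) bounds $\Pi z_t$, and Assumption 1 then bounds $\Pi x_t$ and $\Pi u_t$, for $t\le T+1$. Pass to a subsequence on which $\Phi^*x_t$, $\Phi^*u_t$ and $\Phi^*z_t$ converge.

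By (15), the limits form a trajectory of the idealized swarm with disturbance $w_t$. Its controls lie in $\mathcal H_{\le t}$. Since $\|\Phi^*z_t\|\le\|\Pi z_t\|$ and $\|\tilde w_t\|\to\|w_t\|$, it satisfies $\sum_t\|z_t\|^2\le\gamma^2\sum_t\|w_t\|^2$. This contradicts (10). ∎

### 4.3 Computing the Filter

For fixed $\gamma$, program (5) is a finite semidefinite program. By Finsler's lemma and compactness, the kernel restrictions can be removed by adding $\tau V^\top V$ and $\tau UU^\top$ to the right-hand sides, with one scalar variable $\tau$. Positivity of a univariate matrix polynomial on an interval has an exact semidefinite description [Dette and Studden, 2002]. The size of the program depends only on one robot's dimensions and on the polynomial degrees in (2).

> **Algorithm 1: Convex Synthesis of a Swarm Controller**
>
> **Input:** $M,U,V$, the interval $[a,b]$, and $\gamma>\gamma_{\rm cx}$.
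>
> 1. Solve (5), and form $\mathcal X$ as in Lemma 1.
> 2. For $d=0,1,\dots$, solve the convex problem of finding $K$ of degree at most $d$ with $\|\tilde M+\tilde UK\tilde V\|<1$ on $[a,b]$. Stop at the first success.
>
> **Output:** the controller (6).

### 4.4 Optimality Analysis

**Theorem 1.** *Under Assumption 1, $\gamma_{\rm eq}=\gamma_{\rm cx}$. More precisely:*

*(a) If $\gamma>\gamma_{\rm cx}$, a single filter (6) has gain at most $\gamma$ for every swarm size.*

*(b) If $0<\gamma<\gamma_{\rm cx}$, there are a swarm size, a finite admissible graph sequence and a disturbance on which every equivariant controller violates (3).*

*Proof.* Part (a) is Lemma 1. For part (b), use the instance of Lemma 5. Write the closed-loop state as $x_t=\Phi x^0_t+x^u_t$, so that
$$x^u_0=0,\qquad x^u_{t+1}=A(L_t)x^u_t+B_u(L_t)u_t,\qquad y_t=\Phi y^0_t+C_y(L_t)x^u_t .$$

We show by induction that $x_t^u$ and $h_t$ depend only on $\omega_{\le t}$. Both are constant at $t=0$. If the claim holds at time $t$, then $x_t^u$, $h_t$ and $\Phi y_t^0$ are invariant under the automorphisms of $L_t$ that preserve $\omega_{\le t}$. Graph filters and $\Psi_t$ are equivariant, so $y_t$, $u_t$, $h_{t+1}$ and $x^u_{t+1}$ are invariant too. By the transitivity in Lemma 4, all four depend only on $\omega_{\le t}$.

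This completes the induction and shows that $u_t$ meets the condition of Lemma 5. Hence (3) fails. ∎

## 5 Extensions of the Convex Program

**One exchange per step.** In general, the degree of $K$ may exceed the depth of a competing GNN. For nearest-neighbor coupling, degree one suffices.

**Corollary 1.** *Let Assumption 1 hold, let $M$ be affine in $\lambda$, and let $U,V$ be constant. Then (5) need only be imposed at $\lambda=a,b$, and $K$ can have degree one. If $a=0$, the graphs in Theorem 1(b) can be taken to be perfect matchings with edge weight $b/2$, or empty graphs.*

*Proof.* Since $P,Q\succ0$, the quadratic forms on the left of (5a) and (5b) are convex in $\lambda$. So the endpoints suffice. Interpolate linearly between the matrices $K(a)$ and $K(b)$ from Lemma 1. The closed-loop matrix is then affine in $\lambda$, and its norm is below one throughout $[a,b]$.

Applying Lemma 2 to the endpoint constraints gives operators $\mathsf L_t$ with spectrum in $\{a,b\}$. In (14), use $W=(I+\sigma)/2$ instead, where $\sigma$ is the product of the $\sigma_j$ with $\mu_j=b$. The proof of Lemma 4 still applies. For $a=0$, we get $L=\frac b2(I-\sigma)$. ∎

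**Slower switching.** Suppose the graph may change only at multiples of a known integer $k\ge2$. Introduce matrices $P_j,Q_j$ for $0\le j\le k$. They may depend on $\lambda$, except that $P_0=P_k$ and $Q_0=Q_k$ are constant. For each $0\le j<k$, impose:

- (5a), with $P_{j+1}$ on the left and $P_j$ on the right;
- (5b), with $Q_j$ on the left and $Q_{j+1}$ on the right;
- (5c), with $(P_j,Q_j)$.

Let $\gamma^{(k)}_{\rm cx}$ be the value of this convex program.

**Theorem 2.** *Under Assumption 1, both parts of Theorem 1 hold for these graph sequences, with $\gamma_{\rm cx}^{(k)}$ in place of $\gamma_{\rm cx}$ and with $k$-periodic filter taps.*

*Proof.* (a) Matrices that are feasible at $\lambda$ remain so nearby, so a partition of unity makes $P_j,Q_j$ continuous in $\lambda$. Form $\mathcal X_j(\lambda)$ as in Lemma 1, and apply that proof with input weight $\mathcal X_j$ and output weight $\mathcal X_{j+1}$. The inequalities telescope, because the graph changes only when the weight is independent of $\lambda$.

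(b) Choose $\gamma<\gamma_1<\gamma_2<\gamma^{(k)}_{\rm cx}$. We first show that finitely many values of $\lambda$ already make level $\gamma_1$ infeasible.

By Assumption 1, testing (5a) at $x=0$ and (5b) at $p=0$ bounds all $P_j,Q_j$ uniformly. If every finite set of values were feasible, Tychonoff's theorem would solve the non-strict inequalities for all $\lambda$. Raising the level to $\gamma_2$ creates uniform slack in (5a) and (5b), since $C$ and $B^\top$ are injective. Multiplying all $P_j,Q_j$ by a factor slightly above one then makes all constraints strict. This contradicts the choice of $\gamma_2$.

Apply the proof of Lemma 2 to this finite program. It yields signals indexed by $j\in\mathbb Z_k$. They satisfy the first two equations of (7) and (8), and
$$J_j\bar x^+_{j-1}=\bar x_j\oplus\alpha_j,\qquad J'_j\bar p^-_j=\bar p_{j-1}\oplus\beta_j,\qquad \sum_jc_j>0,$$
where $c_j$ is expression (9) at phase $j$. For $j\ne0$, each $\lambda$ has its own variables, so the Gram identities hold separately on each eigenspace of $\Lambda$. We may therefore choose $J_j$ and $J'_j$ to intertwine $\Lambda$ with $\Lambda\oplus\Lambda$.

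In Lemma 3, take $T+1$ divisible by $k$ and use phase $t\bmod k$ at step $t$. Thus $E_t=(E_{t+1}\ \ \iota_{t+1})J_{t+1}$ and $F_t=(F_{t-1}\ \ \iota_t)J'_t$.

Consider a block between switches, whose steps within $[T]$ are $t_1,\dots,t_2$. Let $\mathsf L$ act as $\Lambda$ through each of the isometries
$$F_{t_1},\ \iota_{t_1+1},\ \dots,\ \iota_{t_2},\ E_{t_2},$$
whose ranges are orthogonal, and as $aI$ elsewhere. The intertwining gives $\mathsf LE_t=E_t\Lambda$ and $\mathsf LF_t=F_t\Lambda$ throughout the block. The operator also preserves each $\mathcal H_{\le t}$ there. Use the first block's operator at $t=0$ as well.

The computation in Lemma 3 now gives the lower bound $\frac Tk\sum_jc_j-O(1)$. Lemma 4 supplies one Laplacian per block, with the required symmetry at every step. Lemma 5 and the proof of Theorem 1 apply unchanged. ∎

**Identifiers and centralized control.** We return to switching at every step and consider two classes of deterministic controllers that need not be equivariant.

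- In a *networked controller*, robots have distinct names. At each step, every connected component pools its weighted graph, its measurements and everything its members know. Each robot then acts on its knowledge in an arbitrary way.
- In a *centralized controller*, $u_t$ is any function of $y_0,\dots,y_t$ and $L_0,\dots,L_t$.

**Theorem 3.** *In each of the following cases, the best gain achievable at every swarm size is $\gamma_{\rm cx}$, and the filters (6) approach it.*

*(a) Controllers are networked, $a=0$, and Assumption 1 holds.*

*(b) Controllers are centralized, $y_t=x_t$, and on $[a,b]$ the matrix $(C\ \ D_u)$ has full column rank and $B$ has full row rank.*

*Proof.* Lemma 1 uses no rank assumption and gives both upper bounds. Fix $0<\gamma<\gamma_{\rm cx}$.

(a) Enlarge the swarm of Lemma 5 to $\Omega\times G^{T+2}$. At step $t$, let $g\in G$ act on $\Omega$ as in Lemma 4 and translate the copy of $G$ indexed by $t$. Write $g^{(t)}$ for this action. Define $L_t$ by (14), and pull the disturbances back from $\Omega$. On pulled-back signals, the dynamics are unchanged.

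Since $a=0$, edges lie within orbits, and the weight between $i$ and $g^{(t)}i$ depends only on $g$ and $t$. By induction on $t$, the action $u_t(i)$ is a function, the same for all $i$, of two arrays:

- the names of the robots $g_0^{(0)}\cdots g_t^{(t)}i$, indexed by $(g_0,\dots,g_t)$;
- the uncontrolled measurements $\Phi y^0_s$ at the robots $g_s^{(s)}\cdots g_t^{(t)}i$, for $s\le t$.

The robots in the first array are distinct, because of the extra coordinates. Under a uniformly random assignment of names, that array therefore has the same law for every $i$. The second array depends only on the coordinates $\omega_{\le t}$ of $i$. Indeed, $\Phi y_s^0$ depends only on $\omega_{\le s}$, and the action at step $s$ transforms $\omega_{\le s}$ independently of the other coordinates.

Hence $\mathbb E u_t$ depends only on $\omega_{\le t}$. If (3) held for every assignment of names, linearity and Jensen's inequality would give it for the controls $\mathbb Eu_t$. This contradicts Lemma 5.

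(b) Lemma 2 uses only injectivity of $C$ and $B^\top$. Since $V=(I\ \ 0)$, it gives $\bar x=0$, so we may take $J$ with range in the second summand. Lemma 3 then holds with $w_0=0$ and with $E_t$ mapping onto $\mathcal H_{t+1}$. In particular, $x_t^0\in\mathcal H_{\le t}$, and $\mathsf L_t$ preserves $\mathcal H_{\le t}$ and each later summand separately.

For signs $\varepsilon\in\{\pm1\}^{T+1}$, let $R$ multiply $\mathcal H_l$ by $\varepsilon_l$. Both $R\mathsf L_tR$ and $Rx^0_t$ depend only on $\varepsilon_1,\dots,\varepsilon_t$. Realize $R\mathsf L_tR$ by Lemma 4, always assigning the same Laplacian to the same operator. As in Lemma 5, use surjectivity of $B$ to correct $\Phi Rw_t$, so that the uncontrolled state is exactly $\Phi Rx_t^0$. By induction, a centralized controller's action $u_t$ depends only on $\varepsilon_1,\dots,\varepsilon_t$.

Suppose such controllers satisfy (3) for infinitely many $N$. Take the limit of Lemma 5 simultaneously for all $\varepsilon$, obtaining controls $\hat u_t^\varepsilon$. For each $\varepsilon$, the controls $R\hat u_t^\varepsilon$ make the sum in (10) nonpositive. By convexity, so does their average over $\varepsilon$. This average lies in $\mathcal H_{\le t}$, because $\hat u_t^\varepsilon$ does not depend on later signs. This contradicts Lemma 3. ∎

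**Remark 1.** With imperfect measurements, centralization can help by an unbounded factor. Let $s(\lambda)=(2\lambda-a-b)/(b-a)$ and $0<\eta\le1$, and consider
$$x^1_{t+1}=w^1_t,\qquad x^2_{t+1}=s(L_t)w^1_t+\eta w^2_t,\qquad y_t=x^1_t+\eta w^3_t,$$
$$z_t=(x^2_t-u_t,\ \eta x^1_t,\ \eta u_t).$$
Assumption 1 holds. The centralized rule $u_0=0$, $u_t=s(L_{t-1})y_t$ has gain at most $4\eta$.

On the other hand, (5a) at $x=(0,1)$, $w=0$ gives $P_{22}>\gamma^{-1}$. At $x=0$, $w=(1,0,0)$ and $\lambda=a,b$, it gives $P_{11}\mp2P_{12}+P_{22}<\gamma$, so $P_{22}<\gamma$. Hence $\gamma_{\rm cx}\ge1$.

The centralized rule wins by contacting *former* neighbors. If $a>0$, a networked controller can also do this. Thus neither $a=0$ nor exact state measurement can simply be removed from Theorem 3.

## 6 Distributed Online Retraining

Suppose the robots start from common GNN parameters and update them by a common deterministic rule, using their measurements and messages. The parameters are then part of $h_t$, so Theorem 1 applies to the whole learning scheme. An adaptive method is usually allowed an additive cost for learning. This does not change the threshold.

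**Corollary 2.** *Let Assumption 1 hold and $0<\gamma<\gamma_{\rm cx}$. There are a swarm size and a finite graph sequence on which, for every equivariant controller,*
$$\sup_w\ \sum_t\big(\|\Pi z_t\|^2-\gamma^2\|w_t\|^2\big)=\infty .$$

*Proof.* Apply Theorem 1(b) at a level $\gamma'\in(\gamma,\gamma_{\rm cx})$. Its disturbance $w$ is nonzero, since it defeats the zero controller. Multiplying a controller's measurements by $\theta>0$ and dividing its actions by $\theta$ preserves equivariance. So on the disturbance $\theta w$, the displayed sum exceeds $(\gamma'^2-\gamma^2)\theta^2\sum_t\|w_t\|^2$. Let $\theta\to\infty$. ∎

## 7 Flocking Model

Along one axis, let $d_t$ and $v_t$ be the robots' position and velocity errors relative to a moving formation. Suppose current neighbors interact through linear spring and alignment forces:
$$d_{t+1}=d_t+\tau v_t+w^1_t,\qquad v_{t+1}=v_t-\tau L_t(k_dd_t+k_vv_t)+\tau u_t+w^2_t,$$
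$$y_t=d_t+\nu w^3_t,\qquad z_t=(d_t,v_t,\rho u_t),\qquad \nu,\rho>0 .$$
The term $\|\Pi v_t\|^2$ in the cost is the velocity variation of the flock.

Corollary 1 applies. The optimal gain over all swarm sizes is determined by two $2\times2$ matrix variables. It is approached by a filter that stores two numbers per robot and broadcasts three per step. If sensing is relative, with $y_t=L_td_t+\nu w^3_t$, Theorem 1 applies with a filter of possibly higher degree.

These guarantees hold along every admissible graph sequence, including one generated by the robots' motion. The lower bound concerns the worst admissible sequence, which need not arise from a geometric neighbor rule.

## 8 Conclusions and Future Work

For linear swarms satisfying Assumption 1, we determined the best worst-case gain that equivariant controllers can guarantee at every swarm size. Linear graph filters found by convex programming approach it. Neither nonlinear layers nor online retraining from the same measurements can improve it.

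The result leaves room for GNNs with nonlinear robots, average-case costs, geometric constraints on switching, and swarms of a given size. Our compactness argument gives no useful bound on the size of the hard swarm. Finding the rate at which the optimal gain approaches $\gamma_{\rm cx}$ as the swarm grows is a natural next problem.
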